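# Network Size Substitutes for Samples in Monotonic Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based network control relies on checking, from few interactions, that a new policy is better than the current one. Existing guarantees do this by making the local models accurate. We show that accurate models are unnecessary, and we determine what the check costs. We study independent networked systems of bounded degree, with finite local spaces, unrelated unknown kernels, known rewards and local policies. The learner makes one-step queries at chosen global states and actions. Let $H$ be the effective horizon, $T=\lceil H\log(1/\varepsilon)\rceil$, and $V(T)$ the size of a $T$-hop neighborhood. On every sufficiently large connected vertex-transitive network, certifying a small gain $\varepsilon$ takes $\Theta\big(\sqrt{T\log(V(T)/\varepsilon)}\big)$ queries. On rings and grids with long horizons, this is fewer than the length of one rollout. On $d$-dimensional networks with $n\gtrsim H^d$ agents, the cost is

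$$\frac{H^{d+1}}{n\varepsilon^2}+\min\Big\{H,\frac{H^{d+1}}{\log n}\Big\}+\sqrt H$$

up to powers of $\log(H/\varepsilon)$. Polynomial size thus removes the usual factor $\varepsilon^{-2}$, while the square-root regime requires exponential size. The lower bounds allow adaptive queries and use a local state space of sufficiently large constant size.

## Introduction

Interactions with a traffic network or a power grid are costly, and so is deploying a policy that makes the system worse. Ma et al. [1] therefore ask for monotonic policy improvement from limited data. Building on networked MDPs [2] and branched rollouts [3], they let each agent learn its own transition model. They accept an update when its predicted gain exceeds a penalty determined by the local model errors and the policy shift.

That penalty does not shrink as the network grows. The same holds for other guarantees known to us. In one MDP, estimating normalized values to accuracy $\varepsilon$ takes order $H/\varepsilon^2$ samples per state-action pair, up to logarithms [4,5]. High-confidence policy improvement likewise relies on repeated sampling [6]. Bounds for factored MDPs [7,8] and networked learning [2,9–11] control the harm done by additional agents, but keep a polynomial dependence on $1/\varepsilon$. Additional agents are known to help when they explore the same MDP [12]. In a heterogeneous network, however, one agent's data say nothing about another agent's kernel.

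Statistics suggests that size can help even then. A population of coins can be learned more accurately than any of its members [13,14]. Related effects appear in compound decision theory [15], small-data optimization [16] and value estimation for contextual bandits [17]. For isolated agents, these results and the approximation of $x^T$ in degree about $\sqrt T$ [18] already point to a square-root saving. They do not cover interacting agents, where each reward depends nonlinearly on a number of unknown kernels that grows with the horizon.

Here we determine how far network size can replace data in this setting. Firstly, we show that $Q$ queries can reproduce the mean outcome of any local experiment that consumes up to about $Q^2$ samples, divided by a logarithmic term in the experiment's volume. Secondly, we prove lower bounds for certification that match the resulting upper bounds. They match up to constants on large networks of uniform growth, and up to logarithms at finite size on $d$-dimensional networks. Thirdly, we apply the method to learning in sufficiently large networks, where it selects among decentralized learners without held-out data and, under polynomial growth, finds improving updates.

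Several ingredients come from earlier work: replaying transitions without replacement [19,20], moment-matching priors built from Chebyshev polynomials [21], the Bernoulli race [22], and sampling from signed measures [23].

## Model-based Signed Rollouts

Call an input $x=(s_{N_i},a_i)$ of agent $i$ a *row*. A *stack* for this row is a list of independent draws from $p_i(\cdot|x)$.

**Exact rollouts.** Suppose that each visit to a row consumes the next unused entry of its stack. Every transition is then a fresh draw, so stacks of depth $D$ generate $D$ steps with exactly the true law. An empirical model instead reuses its samples. This creates a bias that averaging over agents cannot remove.

**Longer rollouts.** With fewer samples, each agent constructs synthetic stacks and one real weight, which may be negative. After weighting, the synthetic stacks have almost the correct law in expectation. Weighting increases the variance, and averaging over the network reduces it again.

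**Algorithm 1: Signed rollout of radius $R$ and depth $D$**

1. Make a fixed sequence of queries that samples every row.
2. For each row and each possible next state, record from a separate group of samples whether that state occurred. This gives $m$ coin flips.
3. Convert each group into a signed measure $W$ on longer tapes of flips (Lemma 2). Draw a tape $z$ from $|W|/\|W\|_1$, with weight $\operatorname{sign}(W(z))\|W\|_1$.
4. Merge the tapes of each row into a stack of depth $D$ (Supplementary Section 2). Let $w_j$ be the product of agent $j$'s tape weights.
5. Run the rollout on these stacks. Multiply agent $i$'s outcome by $\prod_{j\in N_i^R}w_j$ to obtain $\widehat Y_i$.
6. Return $n^{-1}\sum_i\widehat Y_i$.

If $D$ real samples per row are available, we skip steps 2–4 and set all weights to one. After data collection, only the final scalar average is global.

## Results

All results are theoretical. Their formal statements are in Methods.

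**Dependence on topology.** Let $Q^*$ be the number of queries needed to certify a gain of $\varepsilon$. For sufficiently large networks, Theorem 2 gives

$$Q^*\asymp\begin{cases}\sqrt{H\log(1/\varepsilon)\log(H/\varepsilon)}&\text{under polynomial growth, as on rings and grids},\\ H\log(1/\varepsilon)&\text{under uniform exponential growth, as on expanders}.\end{cases}$$

The dependence on accuracy is logarithmic in both cases. On an expander, no method saves more than a constant factor over running each policy once.

**Dependence on size.** Theorem 3 locates the transitions on $d$-dimensional networks. When $1/\varepsilon$ is polynomial in $H$, there are four regimes.

| Network size | $Q^*$, up to logarithms |
|---|---|
| $H^d\lesssim n\lesssim H^d/\varepsilon^2$ | $H^{d+1}/(n\varepsilon^2)$ |
| $n\gtrsim H^d/\varepsilon^2$ and $\log n\lesssim H^d$ | $H$ |
| $H^d\lesssim\log n\lesssim H^{d+1/2}$ | $H^{d+1}/\log n$ |
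| $\log n\gtrsim H^{d+1/2}$ | $\sqrt H$ |

**Comparison with empirical models.** Let each agent earn reward one until it fails, which happens with probability $1/H$ per step. For $H\ge2$, the normalized return is $H/(2H-1)\le2/3$. With at most $H/10$ samples, an agent sees no failure with probability at least $0.9$, and its empirical model then predicts return one. The resulting bias exceeds $0.2$ for every $n$.

**Policy learning.** Theorem 4 evaluates policies on the data used to train them. It selects one that is nearly the best in a given family and no worse than the current policy. Theorem 5 needs no candidate policy: under polynomial growth, it finds an improvement whenever the per-agent gradient is at least $\varepsilon$. Both hold with high probability in sufficiently large networks.

## Discussion

Certifying an update can cost far less than learning the dynamics, even when agents share no parameters. The regime most relevant to practice is the one of polynomial size, where exact rollouts already remove the factor $\varepsilon^{-2}$. The square-root regime is an information-theoretic limit, and Theorem 3 shows that its exponential size requirement is unavoidable.

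Our upper bounds require chosen-state queries, and their constants are exponential in the degree. They tolerate only small dependence between agents' transitions (Corollary 1). We do not claim that these budgets suffice to find an optimal policy, or that the query bound of Theorem 5 is optimal.

## Methods

### Networked MDP

Let $\mathcal G$ be a known connected graph with $n$ agents and maximum degree at most $\Delta$. Write $N_i^t$ for the ball of radius $t$ around $i$, and put

$$N_i=N_i^1,\qquad V(t)=\max_i|N_i^t|,\qquad v(t)=\min_i|N_i^t|.$$

Local state and action spaces have at most $q$ elements. The initial state and the rewards $r_i(s_i,a_i)\in[0,1]$ are known. Policies have the form $\pi(a|s)=\prod_i\pi_i(a_i|s_{N_i})$. For $H=(1-\gamma)^{-1}\ge2$, the normalized return is

$$\eta[\pi]=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\frac1n\sum_i r_i(s_{i,t},a_{i,t}).$$

**Definition 1** (following [1]). *An independent networked system (INS) has kernel $p(s'|s,a)=\prod_i p_i(s_i'|s_{N_i},a_i)$. A system is $\xi$-dependent if its kernel is within total variation $\xi$ of one INS at every $(s,a)$.*

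The kernels $p_i$ are unknown and unrelated. A *query* chooses a global pair $(s,a)$ and receives one draw from $p(\cdot|s,a)$. Queries may be adaptive, so a trajectory of length $Q$ counts as $Q$ queries.

**Definition 2.** *A certifier is given two policies $\pi_D,\pi$ and makes queries. On every INS as above, it must accept with probability at least $3/4$ if $\eta[\pi]\ge\eta[\pi_D]+\varepsilon$, and reject with probability at least $3/4$ if $\eta[\pi]<\eta[\pi_D]$. The least query budget of a certifier is $Q^*$.*

Constants $c,C,\varepsilon_0>0$ depend only on $q$ and $\Delta$, and on the growth parameters when these are assumed. Throughout, $0<\varepsilon\le\varepsilon_0$ and $T=\lceil H\log(1/\varepsilon)\rceil$. Theorems 1–5 concern an INS. All proofs are in the Supplementary Information.

### Extrapolation of local experiments

Give each agent independent stacks of depth $D$, one per row, and a private random seed. An *$(R,D)$-local experiment* is a family of outcomes $Y_i\in[-1,1]$, where $Y_i$ is a known function of the stacks and seeds in $N_i^R$. Put $K=(\Delta^2+1)q^{\Delta+2}$.

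**Theorem 1.** *Let $R,D\ge1$, $0<\zeta\le1/2$ and $\Lambda=\log(DV(R)/\zeta)$. Suppose that*

$$Q\ge C\sqrt{(D+\Lambda)\Lambda}.$$

*For every $(R,D)$-local experiment, Algorithm 1 with $Q$ non-adaptive queries satisfies*

$$|\mathbb E\widehat Y_i-\mathbb EY_i|\le\zeta,\qquad |\widehat Y_i|\le B:=\exp\frac{CV(R)(D+\Lambda)\Lambda}{Q}.$$

*Whenever $Q\ge KD$, exact rollouts give zero bias and $B=1$. In both cases, $\widehat Y_i$ depends only on the data and private randomness in $N_i^R$, and*

$$\Pr\Big(\Big|\frac1n\sum_i(\widehat Y_i-\mathbb E\widehat Y_i)\Big|>u\Big)\le2\exp\Big(-\frac{nu^2}{2V(R)B^2}\Big).\tag{1}$$

### Monotonic model-based improvement

**Theorem 2.** *Let $q\ge720$. There is $n_0=n_0(q,\Delta,\gamma,\varepsilon)$ such that, for $n\ge n_0$,*

$$c\sqrt{T\log\frac{v(\lfloor T/100\rfloor)}{\varepsilon}}\le Q^*\le C\sqrt{T\log\frac{V(T)}{\varepsilon}}.$$

**Remark 1.** We always have $V(s+t)\le V(s)V(t)$. The bounds therefore match up to constants on every vertex-transitive graph, where $v=V$. They also match under polynomial growth, since $v(t)\ge\min\{t+1,n\}$, and under uniform exponential growth.

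**Theorem 3.** *Let $q\ge720$ and $d\ge1$. Suppose that $V(t)\le C_0t^d$ for all $t\ge1$, that $v(t)\ge c_0t^d$ for $1\le t\le H$, and that $n>V(\lfloor H\rfloor)$. Then*

$$Q^*=\widetilde\Theta\Big(\frac{H^{d+1}}{n\varepsilon^2}+\min\Big\{H,\frac{H^{d+1}}{\log n}\Big\}+\sqrt H\Big).$$

*The notation hides constants and powers of $\log(H/\varepsilon)$, but no function of $n$.*

The upper bounds in both theorems hold for every $q$.

A *decentralized learner of radius $\kappa$* determines each $\pi_i$ from the data and private seeds in $N_i^\kappa$. Here the data are the answers to the fixed queries of Algorithm 1.

**Theorem 4.** *Fix a policy $\pi_D$ and a finite family $\mathcal F$ of decentralized learners of radius $\kappa$. Put $\Lambda_0=\log(V(T+\kappa)/\varepsilon)$ and suppose that $Q\ge C(\sqrt{T\Lambda_0}+\Lambda_0)$. Let $\pi_A$ be the policy that $A\in\mathcal F$ learns from all $Q$ queries.*

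*There is $n_0=n_0(q,\Delta,\gamma,\varepsilon,\kappa,Q)$ with the following property. If $n\ge n_0\log(2|\mathcal F|/\delta)$, a rule using no further queries selects $\widehat\pi$ such that, with probability at least $1-\delta$,*

$$\eta[\widehat\pi]\ge\max\Big\{\eta[\pi_D],\ \max_{A\in\mathcal F}\eta[\pi_A]-\varepsilon\Big\}.$$

**Remark 2.** For $\kappa\le T$, the budget has the order of the upper bound in Theorem 2. The family may be exponentially large in $n$, at a sufficiently small rate.

### Analysis of policy gradients

Let $\pi_i^u(a|x)\propto\pi_{D,i}(a|x)e^{u_{i,x,a}}$, where $x=s_{N_i}$. Define the per-agent gradient $g=n\nabla_u\eta[\pi^u]|_{u=0}$. We use the inner product $\langle u,u'\rangle=n^{-1}\sum_i u_i\cdot u_i'$ and its norm.

**Theorem 5.** *Suppose that $V(t)\le C_0t^d$ for all $t\ge1$. There are $n_0$ and $c_*>0$, depending only on $q,\Delta,C_0,d,\gamma,\varepsilon$, such that the following holds for $n\ge n_0\log(2/\delta)$. An algorithm using $C\sqrt H\log(H/\varepsilon)$ queries returns $\widehat\pi$ for which, with probability at least $1-\delta$,*

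$$\eta[\widehat\pi]\ge\eta[\pi_D]+c_*\mathbf 1\{\|g\|\ge\varepsilon\}.$$

*With $CH\log(H/\varepsilon)$ queries, both $n_0$ and $1/c_*$ are polynomial in $H/\varepsilon$.*

### Incorporating dependency bias

**Corollary 1.** *Run any of the above algorithms, with $Q$ queries, on a $\xi$-dependent system. Its guarantee holds for the approximating INS with failure probability increased by at most $Q\xi$. Every difference of two returns in that INS is within $2H\xi$ of the corresponding true difference.*

## Supplementary Information

### 1. Extrapolating one coin

Let $\mu_x$ be the law on $\{-1,1\}$ with mean $x$. Let $P_k$ be the Chebyshev polynomial, defined by $P_k(\cos w)=\cos kw$. A bound of the following kind appears in [14]. We give a direct proof.

**Lemma 1.** *For $k\le m$, there is $U_k:\{-1,1\}^m\to\mathbb R$ with $\mathbb E_{\mu_x^{\otimes m}}U_k=P_k(x)$ for all $x\in[-1,1]$, and $|U_k|\le2e^{15k^2/m}$.*

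*Proof.* Let $U_k$ be the unique symmetric multi-affine polynomial with $U_k(x,\dots,x)=P_k(x)$. Independence gives the stated expectation. Since $U_0=1$, assume $k\ge1$.

Fix $y\in\{-1,1\}^m$ with mean $\bar y$. Put $u_l=y_l-\bar y$ and $\sigma^2=1-\bar y^2$. If $\sigma=0$, then $|U_k(y)|=1$. Otherwise, uniqueness gives

$$U_k(y)=\sum_{j=0}^k\frac{P_k^{(j)}(\bar y)}{j!}\,\frac{e_j(u)}{\binom mj},$$

where $e_j$ is the elementary symmetric polynomial.

We have $\sum_l u_l=0$, $\sum_l u_l^2=m\sigma^2$ and $|1+w|^2\le e^{2\operatorname{Re}w+|w|^2}$. Hence $|\prod_l(1+zu_l)|\le e^{|z|^2m\sigma^2/2}$. Cauchy's estimate at $|z|^2=j/(m\sigma^2)$, together with $\binom mj\ge(m/j)^j$, gives

$$|e_j(u)|\big/\tbinom mj\le(ej\sigma^2/m)^{j/2}\qquad(j\ge1).$$

For $z=\cos(a+\mathrm ib)$, direct expansion gives

$$|z-\bar y|^2=(\cos a-\bar y\cosh b)^2+\sigma^2\sinh^2b.$$

Thus $|P_k(z)|\le e^{k|b|}\le e^{k|z-\bar y|/\sigma}$. Cauchy's estimate at radius $j\sigma/k$ gives $|P_k^{(j)}(\bar y)|/j!\le(ek/(j\sigma))^j$.

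The $j$th term is therefore at most $2^{-j}(4e^3k^2/(jm))^{j/2}$. Since $(A/j)^{j/2}\le e^{A/(2e)}$, this is at most $2^{-j}e^{2e^2k^2/m}$. The term $j=0$ is at most one, and summing proves the lemma. ∎

**Lemma 2.** *Let $0<\beta\le1/2$ and $m\ge k:=\lceil\sqrt{2L\log(2L/\beta)}\rceil$. There are signed measures $W_y$ of total mass one on $\{-1,1\}^L$, indexed by $y\in\{-1,1\}^m$, such that for all $x$ and $y$,*

$$\big\|\mathbb E_{Y\sim\mu_x^{\otimes m}}W_Y-\mu_x^{\otimes L}\big\|_1\le\beta,\qquad \|W_y\|_1\le\exp\frac{CL\log(2L/\beta)}m.$$

*Proof.* If $m\ge L$, take the point mass at the first $L$ flips. Otherwise expand the vector-valued polynomial as $\mu_x^{\otimes L}=\sum_{j=0}^Lc_jP_j(x)$. At $z=\cos(a+\mathrm ib)$,

$$\|\mu_z^{\otimes L}\|_1=\Big(\frac{|1+z|+|1-z|}2\Big)^L=(\cosh b)^L\le e^{Lb^2/2}.$$

Shifting the contour in the Fourier integral for $c_j$ gives $\|c_j\|_1\le2e^{-jb+Lb^2/2}$ for $b\ge0$. Taking $b=j/L$ yields $\|c_j\|_1\le2e^{-j^2/(2L)}$.

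Set $W_y=\sum_{j\le k}c_jU_j(y)$. Its total mass is one, because $c_0$ has mass one and the other $c_j$ have mass zero. Its bias is at most $2Le^{-k^2/(2L)}\le\beta$. Lemma 1 gives $\|W_y\|_1\le4(k+1)e^{15k^2/m}$, which has the stated form since $k\le m<L$. ∎

### 2. Proof of Theorem 1

*Queries.* Color the agents with $\Delta^2+1$ colors so that agents of one color have disjoint closed neighborhoods. For each color, $q^{\Delta+2}$ queries run through all rows of all its agents. Thus $K$ queries sample every row. Repeating this sequence gives at least $\lfloor Q/K\rfloor$ samples per row, independent across rows and agents. For $Q\ge KD$ these form true stacks, which gives zero bias and $B=1$.

*From tapes to stacks.* Pad each state space to $q$ letters, using letters of probability zero. A ball of radius $R$ contains at most $M=V(R)q^{\Delta+3}$ pairs of a row and a letter. Put

$$\beta=\frac{\zeta}{8M},\qquad L=\lceil2qD+8q\log(1/\beta)\rceil.$$

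For a row with law $p$, an *ideal tape* for letter $s$ consists of $L$ independent flips with heads probability $p(s)$. Different tapes are independent. In round $l=1,\dots,L$, choose a uniform letter and output it if position $l$ of its tape is heads. Keep the first $D$ outputs, padding arbitrarily if there are too few.

With ideal tapes, the outputs are independent draws from $p$, and their number is $\mathrm{Bin}(L,1/q)$. By the Chernoff bound, padding occurs with probability at most $e^{-L/(8q)}\le\beta$. Using ideal tapes therefore changes $\mathbb EY_i$ by at most $2M\beta=\zeta/4$. If a synthetic tape outputs a letter outside the original state space, replace it by a fixed valid state.

*Synthetic tapes.* Split each row's samples into $q$ groups of size $m=\lfloor Q/(Kq)\rfloor$, one for each letter. We have $L\le C(D+\Lambda)$ and $\log(2L/\beta)\le C\Lambda$. The hypothesis on $Q$ therefore allows Lemma 2.

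Given the data, the weighted tape in step 3 represents $W$ exactly in expectation. The groups are independent, so the expected weighted law of all tapes in $N_i^R$ is a tensor product. Each factor is within $\beta$ of the ideal law in $\ell_1$. The product is within $(1+\beta)^M-1\le\zeta/4$, and the total bias is at most $\zeta$. Multiplying the norm bounds of Lemma 2 gives $B$.

*Concentration.* We use Finner's inequality [24]: if $f_i\ge0$ are functions of independent variables, and each variable enters at most $V$ of them, then

$$\mathbb E\prod_i f_i\le\prod_i(\mathbb Ef_i^V)^{1/V}.$$

Treat each agent's data and randomness as one variable, and take $V=V(R)$. Hoeffding's lemma gives

$$\mathbb E\exp\Big(\lambda\sum_i(\widehat Y_i-\mathbb E\widehat Y_i)\Big)\le\exp\big(n\lambda^2V(R)B^2/2\big),$$

which implies (1). This argument applies to any family of radius-$R$ functions bounded by $B$. ∎

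### 3. Upper bounds in Theorems 2 and 3

Let $T'=\lceil H\log(20/\varepsilon)\rceil\le2T$. Generate a rollout by consuming stacks, and put

$$Y_i=(1-\gamma)\sum_{t<T'}\gamma^tr_i(s_{i,t},a_{i,t}).$$

Given the past, the next unused entry of each stack is a fresh draw, so the rollout has the true law. Influence travels at most one edge per step. Hence this is a $(T',T')$-local experiment, and its mean average outcome is within $\gamma^{T'}\le\varepsilon/20$ of $\eta[\pi]$.

Apply Theorem 1 to both policies with $\zeta=\varepsilon/20$ and $u=\varepsilon/10$. If

$$n\ge CV(T')B^2/\varepsilon^2,\tag{2}$$

both estimates are within $\varepsilon/5$ with probability at least $3/4$. Accepting when their difference is at least $\varepsilon/2$ gives a certifier.

Bounded degree gives $\Lambda\le CT'$. If $n>T$, connectedness gives $V(T)>T$, and so $\Lambda\le C\log(V(T)/\varepsilon)$. The right side of (2) is bounded in terms of $q,\Delta,\gamma,\varepsilon$. This proves the upper bound of Theorem 2.

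For Theorem 3, there are two options.

* Average $J=\lceil CV(T')/(n\varepsilon^2)\rceil$ independent exact rollouts. The proof of (1) applies with $nJ$ in place of $n$. The cost is $KT'J=\widetilde O(H+H^{d+1}/(n\varepsilon^2))$.
* If $\sqrt n\ge CV(T')/\varepsilon^2$, use $Q=\lceil C(\sqrt{T'\Lambda}+V(T')T'\Lambda/\log n)\rceil$. Then $B^2\le\sqrt n$, so (2) holds. The cost is $\widetilde O(\sqrt H+H^{d+1}/\log n)$.

When both options are available, the cheaper one gives the stated bound. Otherwise $\log n\le C\log(H/\varepsilon)$, and the first option already gives it. ∎

### 4. A family of hard systems

The lower bounds share one construction. Fix an integer $R\ge1$ with $n>V(R)$. Choose a maximal set of roots at pairwise distance greater than $2R$, and grow a breadth-first forest from them. Call its trees *cells*. Every agent $i$ has depth $h_i\le2R$. Every cell contains the radius-$R$ ball of its root, and a path of length $R$ starting at the root.

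Some agents are *sources*. Source $i$ has a coin with unknown heads probability $\theta_i$, and everything else is known. Each source flips its coin in the first $\tau_i=2R+h_i\in[2R,4R]$ steps. It produces an output bit in one of two ways.

* **Survival.** The output is one if all flips are tails. The cell outcome $Y_{\mathcal C}$ is the OR of its outputs.
* **Counting.** The output is binary digit $b$ of the number of heads. The cell outcome is the XOR of its outputs. Each source starts a path of length $\ell$ within its cell, where $b\le\ell\le R$, and these paths are disjoint.

**Lemma 3.** *In either case, and for any $\rho\in[0,1]$, there is an INS with at most $720$ local states and two actions, with policies $\pi_D,\pi$, such that*

$$\eta[\pi]-\eta[\pi_D]=\sum_{\mathcal C}\omega_{\mathcal C}\big(\Pr\nolimits_\theta(Y_{\mathcal C}=1)-\rho\big).\tag{3}$$

*The weights do not depend on $\theta$. They satisfy $0\le\omega_{\mathcal C}\le V(2R)/n$ and $e^{-22R/H}\le\sum_{\mathcal C}\omega_{\mathcal C}\le1$. Any $Q$ adaptive queries can be simulated from $Q$ flips of each source.*

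*Proof.* A token travels out and back along the root's path, returning every $2R$ steps. The root counts returns, so its phase at time $t$ is $\min\{4,\lfloor t/(2R)\rfloor\}$. Every other agent starts in phase zero and copies its parent's phase. A source flips while its phase is zero, which gives $\tau_i$ flips.

A survival output needs one stored bit. For counting, each agent on the source's path stores a digit and a carry. On input $x$, it replaces its digit $a$ by $a\oplus x$ and sets its carry to $a\wedge x$. Its input is the previous agent's carry. At the source, the input is the flip during phase zero, and zero afterwards. In both constructions, all outputs are final by time $5R$.

At each step, every agent sets an aggregation bit to the OR, or XOR, of its children's aggregation bits and any output that it holds. The root's aggregation bit equals $Y_{\mathcal C}$ from time $7R+1\le8R$ onwards.

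In the first step, the root also draws and stores a reference bit with mean $\rho$. Every agent has a reward bit, initially zero. In phase four, the root sets its reward bit to its aggregation bit under action one, and to its reference bit under action zero. Other agents copy their parent's reward bit.

Let $\pi$ always take action one and $\pi_D$ always take action zero. Then (3) holds with

$$\omega_{\mathcal C}=\frac1n\sum_{i\in\mathcal C}\gamma^{8R+1+h_i}.$$

The weight bounds follow from $8R+1+h_i\le11R$ and $\gamma\ge e^{-2/H}$. The token, phase and reference registers have $3$, $5$ and $3$ values, and there are four further bits. This gives $720$ states.

On every input, reachable or not, define each transition using at most one flip of the agent's coin. The last claim follows. ∎

### 5. Lower bound in Theorem 2

Take $R=\lfloor T/100\rfloor$, so that $\sum_{\mathcal C}\omega_{\mathcal C}\ge\sqrt\varepsilon$. Since $\log(v(R)/\varepsilon)\le CR$, we can fix $0<c_1\le1/4$ such that

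$$u:=c_1\log(v(R)/\varepsilon)\le R/4.$$

Put $\lambda=u/R$ and $Q=\lfloor\sqrt{uR}/3\rfloor$. For small $\varepsilon_0$, we have $Q\ge1$ and $e^{-u}\le1/8$.

*Two priors.* Let $x_0<\dots<x_Q$ be the extremal points of $P_Q$ after rescaling to $[\lambda,1]$. Lagrange interpolation gives coefficients $l_j$ with $f(0)=\sum_jl_jf(x_j)$ for all polynomials of degree at most $Q$. Both the $l_j$ and the extremal values alternate in sign. Therefore

$$1\le A:=\sum_j|l_j|=P_Q\Big(\frac{1+\lambda}{1-\lambda}\Big)\le\Big(\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\Big)^Q\le e^{3Q\sqrt\lambda}\le e^u.$$

Normalize the positive and negative parts of $\delta_0-\sum_jl_j\delta_{x_j}$ to probability measures $\nu_1$ and $\nu_0$. Their moments agree through degree $Q$. The measure $\nu_0$ is supported on $[\lambda,1]$, while $\nu_1(\{0\})=2/(1+A)\ge e^{-u}$.

*The gap in return.* Use the survival construction with $m=\min\{v(R),\lfloor e^u\rfloor\}$ sources per cell. Put $y=me^{-u}$. Then

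$$1\ge y\ge\min\{1/2,\ v(R)^{1-c_1}\varepsilon^{c_1}\}\ge\varepsilon^{1/4}.$$

Under hypothesis $\sigma\in\{0,1\}$, draw all source parameters independently from $\nu_\sigma$. Under hypothesis one, a cell has a source with $\theta_i=0$ with probability at least $1-e^{-y}\ge y/2$. Its outcome is then one. Under hypothesis zero, its outcome is one with probability at most $me^{-2R\lambda}\le y/8$.

Choose $\rho=y/4$. For small $\varepsilon_0$, we have $\varepsilon^{3/4}/8\ge2\varepsilon$. The prior mean of (3) is thus at least $2\varepsilon$ under hypothesis one, and at most $-2\varepsilon$ under hypothesis zero.

Cells are independent, so the prior variance of (3) is at most $\sum_{\mathcal C}\omega_{\mathcal C}^2\le V(2R)/n$. If $n\ge8V(2R)/\varepsilon^2$, then (3) is within $\varepsilon$ of its mean with probability at least $7/8$.

*Indistinguishability.* A certifier must therefore accept with probability at least $21/32$ under hypothesis one, and reject with probability at least $21/32$ under hypothesis zero. But matching moments make $Q$ flips per source identically distributed under the two hypotheses. By Lemma 3, $Q^*>Q$. ∎

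### 6. Lower bound in Theorem 3

Take $R=\lfloor H\rfloor$, so that $\sum_{\mathcal C}\omega_{\mathcal C}\ge e^{-22}$. Assume $\varepsilon':=e^{22}\varepsilon\le1/4$, and set $\rho=1/2$. In each construction below, (3) is at least $\varepsilon$ under one hypothesis and negative under the other. A certifier thus requires total variation at least $1/2$ between the two laws of the flips.

*The first term.* Use the survival construction with the root as the only source of each cell. Give all sources the parameter $\theta_+$, or all the parameter $\theta_-$, where

$$(1-\theta_\pm)^{2R}=\tfrac12\pm\varepsilon'.$$

Both parameters lie in $[1/(8R),1/2]$. Between them, the derivative of $(1-\theta)^{2R}$ has magnitude at least $R/2$, so $|\theta_+-\theta_-|\le4\varepsilon'/R$. The KL divergence per flip is at most

$$\frac{(\theta_+-\theta_-)^2}{\theta_-(1-\theta_-)}\le\frac{256\,\varepsilon'^2}R.$$

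There are at most $n/v(R)$ cells. Pinsker's inequality gives

$$Q^*\ge\frac{cRv(R)}{n\varepsilon^2}\ge\frac{cH^{d+1}}{n\varepsilon^2}.$$

In particular $Q^*\ge1$. For the remaining terms we may therefore assume that $H$ exceeds a large constant.

*Placing counters.* Let $\ell=\lceil\log_2R\rceil\le R/2$. In the radius-$\lfloor R/2\rfloor$ ball of each root, take a maximal set of agents at pairwise distance greater than $2\ell$. It has at least

$$m:=\Big\lceil\frac{v(\lfloor R/2\rfloor)}{V(2\ell)}\Big\rceil\ge\frac{cR^d}{(\log R)^d}$$

members. Choose $m$ of them as sources. Geodesics of length $\ell$ from these sources exist because $n>V(R)$. They are disjoint and lie in the cell.

Put $a=18\log(8m)=O(\log R)$. Fix an integer $1\le k\le\sqrt{R/(2a)}$ and a power of two $h=2^b\in[ka,2ka)$. Then $(k+1)h\le2R$ and $b\le\ell$.

*Encoding a bit.* To encode a label $\sigma_i\in\{0,1\}$, draw $J_i\sim\mathrm{Bin}(k,1/2)$ conditioned on $J_i\equiv\sigma_i\pmod2$. Set

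$$\theta_i=(J_i+\tfrac12)h/\tau_i\le1.$$

Given $J_i$, the number of heads has mean $(J_i+\frac12)h$ and variance at most $(k+1)h$. Its digit $b$ equals $\sigma_i$ unless it deviates from its mean by at least $h/2$. Bernstein's inequality bounds that probability by $2e^{-h/(18k)}\le1/(4m)$.

Under hypothesis $\sigma$, choose the labels independently across cells, uniformly subject to having XOR $\sigma$ in each cell. For every resulting parameter vector, $\Pr_\theta(Y_{\mathcal C}=\sigma)\ge3/4$. Hence (3) has the required sign and magnitude.

*Hiding the bit.* Let $F(\theta)$ be the law of $Q$ flips. Let $F_{i,0},F_{i,1}$ be its mixtures under the two labels of source $i$. Up to sign, $D_i=(F_{i,0}-F_{i,1})/2$ is $2^{-k}$ times a $k$th finite difference of $F$, with step $h/\tau_i\le ka/R$. The product rule gives $\|F^{(k)}\|_1\le(2Q)^k$ on $[0,1]$. Thus

$$\|D_i\|_1\le(Qka/R)^k,\qquad D_i=0\ \text{ if }Q<k.$$

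The two laws for a cell are $\bigotimes_i\frac{F_{i,0}+F_{i,1}}2\pm\bigotimes_iD_i$. Their total variation distance is $\prod_i\|D_i\|_1$. Over all cells, the distance is at most

$$n\,(Qka/R)^{km},\tag{4}$$

and it is zero if $Q<k$.

*The remaining terms.* Taking the largest allowed $k$ gives

$$Q^*\ge\lfloor\sqrt{R/(2a)}\rfloor\ge c\sqrt{R/a}.\tag{5}$$

Next put $k=\lceil\log(4n)/m\rceil$. If this $k$ is allowed, then (4) is at most $1/4$ whenever $Q\le R/(eka)$. If it is not allowed, then $R/(ka)\le\sqrt{2R/a}$, and (5) applies. In both cases,

$$Q^*\ge\frac{cR}{ka}\ge\frac{cR}{a}\min\Big\{1,\frac m{\log n}\Big\}.$$

Substituting the bounds on $a$ and $m$ gives the middle term, and (5) gives the last. ∎

### 7. Proof of Theorem 4

Add to $\mathcal F$ the learner that always returns $\pi_D$. For each $A$, consider the following experiment. It answers the fixed queries using the first $Q$ entries of the stacks, trains $A$, and rolls out the resulting policy using the next $T'$ entries. This is a $(T'+\kappa,Q+T')$-local experiment. Its mean average outcome is $\mathbb E\,\eta_{T'}[\pi_A]$, where $\eta_{T'}$ is the truncated return.

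Take $\zeta=\varepsilon/20$. For $n>T$, we have $\log T\le\Lambda_0$ and $\Lambda\le C(\Lambda_0+\log Q)$. Also $\log Q\le\Lambda_0+\log(Q^2/T)$. If $Q\ge C'(\sqrt{T\Lambda_0}+\Lambda_0)$, both $\Lambda/Q$ and $T\Lambda/Q^2$ therefore tend to zero uniformly as $C'\to\infty$. For large $C'$, Theorem 1 applies with the same $Q$ queries.

By (1), the estimate concentrates within $\varepsilon/20$ of its mean. The realized value $\eta_{T'}[\pi_A]$ is also an average of bounded functions of radius $T'+\kappa$, so it concentrates within $\varepsilon/20$ of its own mean. A union bound does not require these two quantities to be independent.

Adding the bias and the truncation error, all estimates are within $\varepsilon/4$ of the true returns with probability at least $1-\delta$, for the stated $n$. Select the policy with the largest estimate if that estimate exceeds the estimate of $\pi_D$ by at least $\varepsilon/2$. Otherwise keep $\pi_D$. Both inequalities follow. ∎

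### 8. Proof of Theorem 5

Let $\psi_{i,t}$ be the gradient at $u=0$ of the log-probability of agent $i$'s action at time $t$. Its Euclidean norm is at most two. The law of the reward $r_{j,t}$ depends only on policies in $N_j^t$. The likelihood-ratio identity gives

$$g_i=(1-\gamma)\sum_{t\ge0}\gamma^t\sum_{j\in N_i^t}\mathbb E\Big[r_{j,t}\sum_{t'\le t}\psi_{i,t'}\Big].$$

The inner sum over $j$ has norm at most $2(t+1)V(t)$. Under polynomial growth, truncating at $T_1=\lceil CH\log(H/\varepsilon)\rceil$ changes $g_i$ by at most $\varepsilon/16$.

Each coordinate of the truncated random sum, divided by $2T_1V(T_1)$, is a $(2T_1,T_1)$-local experiment. Apply Theorem 1 with $\zeta=c\varepsilon/(T_1V(T_1))$, for which $\Lambda=O(\log(H/\varepsilon))$. Using $C\sqrt H\log(H/\varepsilon)$ queries, we obtain two independent estimates $\widehat g,\widehat g'$ with common mean $\bar g$. They satisfy

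$$|\bar g_i-g_i|\le\varepsilon/8,\qquad |\widehat g_i|,|\widehat g_i'|\le B_1,$$

where $B_1$ is independent of $n$.

By the concentration argument for (1), with probability at least $1-\delta$,

$$\big|\langle\widehat g,\widehat g'\rangle-\|\bar g\|^2\big|\le\frac{\varepsilon^2}{100},\qquad |\langle g,\widehat g-\bar g\rangle|\le\frac{\varepsilon^2}{100}.$$

Update the policy exactly when $\langle\widehat g,\widehat g'\rangle\ge\varepsilon^2/2$. If $\|g\|\ge\varepsilon$, then $\|\bar g\|\ge7\varepsilon/8$, and an update occurs. Whenever an update occurs, $\|\bar g\|\ge0.7\varepsilon$, so

$$\langle g,\widehat g\rangle\ge\|\bar g\|\big(\|\bar g\|-\varepsilon/8\big)-\varepsilon^2/100\ge\varepsilon^2/3.$$

It remains to choose the step size. The reward $r_{j,t}$ depends on at most $k_t=(t+1)V(t)$ action draws. Along $u=\alpha\widehat g$, their log-likelihood has first derivative at most $2B_1k_t$ and second derivative at most $B_1^2k_t$ in absolute value. Hence

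$$\Big|\frac{d^2}{d\alpha^2}\eta[\pi^{\alpha\widehat g}]\Big|\le5B_1^2(1-\gamma)\sum_t\gamma^tk_t^2\le L_2,$$

where polynomial growth lets us take $L_2=CB_1^2H^{2d+2}$. With $\alpha=\varepsilon^2/(3L_2)$, Taylor's theorem gives a gain of at least $c_*=\varepsilon^4/(18L_2)$.

With $2KT_1$ queries we may use exact rollouts. Then $B_1\le2T_1V(T_1)$, and both $n_0$ and $1/c_*$ are polynomial in $H/\varepsilon$. ∎

### 9. Proof of Corollary 1

Couple each query with the same query to the approximating INS. All answers agree with probability at least $1-Q\xi$, and then the algorithm has the same output in both systems.

For any policy, the two trajectories can be coupled to agree through time $t$ with probability at least $1-t\xi$. Their returns differ by at most

$$(1-\gamma)\sum_{t\ge0}\gamma^t\,t\xi\le H\xi.$$

This bound is uniform over policies, so it also applies to policies chosen from the data. ∎
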